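# APPROXIMATE SOLUTION OF REAL DIAGONALLY DOMINANT TRIDIAGONAL SYSTEMS IN NEARLY MINIMAL PARALLEL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many parallel arithmetic steps are needed to solve a real, diagonally dominant tridiagonal system of size $m$ with error $2^{-b}$ relative to the right-hand side. Arithmetic is exact, the processors act independently, and data movement is free.

Traub's Parallel Gauss iteration takes time independent of $m$ and roughly proportional to $b\nu$, where $1-1/\nu$ is its convergence factor. Truncated recursive doubling and cyclic reduction lower this to $c\log_2(b\nu)$, up to smaller terms, with $c\ge 2$.

We introduce a Pipelined Gauss algorithm. If $\nu\to\infty$ and $\log b=o(\log\nu)$, it leads to a solver which takes time $(1+o(1))\log_2\nu$ on $m$ processors and performs $O(m)$ operations. For $m\ge\nu$, no straight-line program takes fewer than $\log_2\nu-1$ steps. Thus in this range the minimal time is determined together with its leading constant. The same holds under a weaker, row by row, dominance condition.

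## TABLE OF CONTENTS

## 1. INTRODUCTION

We consider the real system $Au=v$ given by

$$t_ju_{j-1}+u_j+s_ju_{j+1}=v_j,\qquad j=1,\dots,m,\qquad t_1=s_m=0 .$$

We write $\|\cdot\|$ for the maximum norm and $\log$ for the logarithm to base 2. Two classes of matrices are treated, each with a decay factor $\alpha$.

**Class T.** Here $|s_j|\le s$ and $|t_j|\le t$, where $s,t>0$ and $\delta=1-s-t>0$. Let $a_-<1<a_+$ be the zeros of $tx^2-x+s$, and put $\alpha=\max(a_-,1/a_+)$.

**Class R.** Here $|s_j|+|t_j|\le1-\delta$, where $0<\delta<1$. Put $\alpha=1-\delta$.

In either case let $\nu=1/(1-\alpha)$. Class T is contained in Class R with the same $\delta$, and $\|A^{-1}\|\le1/\delta$ in both.

An algorithm is a straight-line program in $+,-,\times,\div$, executed in exact real arithmetic. The program and its constants may depend on $m$, $b$ and the parameters of the class. The $s_j,t_j,v_j$ are inputs. The algorithm *solves the system to $b$ bits*, $b\ge2$, if its output satisfies $\|\tilde u-u\|\le2^{-b}\|v\|$ for all $A$ in the class and all $v$.

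Each operation takes unit time. Different processors may perform different operations in the same step, and communication is not charged. Times are stated for unlimited processors. A program with time $T$ and $W$ operations runs on $p$ processors in time at most $T+W/p$ (Brent [74]). Hence $m$ processors suffice, up to an additive constant in the time, when $W=O(m)$.

Traub [73, Theorems 3.4 and 3.5] proved that on Class T the three iterations of Parallel Gauss converge with factors $a_-/a_+$, $1/a_+$ and $a_-$. For bounded starting errors this gives time $O(\nu(b+\log\nu))$, whatever the value of $m$. Heller, Stevenson and Traub [76] accelerated the iteration, which remains linearly convergent.

Logarithmic time is achieved by recursive doubling (Stone [73], Kogge and Stone [73]) and by cyclic reduction (Hockney [65]). Under dominance such computations can be cut short, so that the time no longer depends on $m$. See Heller [76], Sun [95], and Mikkelsen and Kågström [12]. In these methods, each doubling of the range of dependence costs at least a multiplication followed by an addition. The coefficient of $\log\nu$ is therefore at least 2. The general restructuring theorem of Muller and Preparata [76] for expressions with division has coefficient 2.88, while the fan-in lower bound has coefficient 1. We know of no earlier method for variable coefficients with a coefficient below 2.

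Our main result, Theorem 5.3, is as follows. Let $\mu=\min(m,\nu)$ and $\beta=b+\log\nu+2$. For either class, the least time $T^*$ in which the system can be solved to $b$ bits satisfies

$$\log\mu-1\ \le\ T^*\ \le\ \log\mu+O\big(\sqrt{\log\mu\,\log\beta}+\log\beta\big).$$

The upper bound is attained with $O(m)$ operations. All implied constants in this paper are absolute. The two bounds agree to leading order when $\log\beta=o(\log\mu)$. When $b$ is as large as a fixed power of $\mu$, we do not determine the leading constant.

Several ingredients come from earlier work.

- Coefficient 1 is known for carry propagation and polynomial evaluation (Brent [70], Munro and Paterson [73]). These are first order linear recurrences. We borrow the idea of splitting into many blocks and preparing the multipliers ahead of time.
- Our correction formula is of Newton type. That Newton's method enumerates combinatorial objects without repetition is known from Esparza, Kiefer and Luttenberger [10] and Pivoteau, Salvy and Soria [12].
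- The rational approximation of $|x|$ follows Newman [64].

The obstacle is that the recurrence for the pivots is nonlinear. We overcome it by running successive Newton corrections as a wavefront over the block sizes. This is accurate only on intervals which are not strongly damped, so we also average over all truncation points, with weights that suppress the other intervals.

The algorithms are defined in Section 2 and analyzed in Sections 3 and 4. Section 5 contains the main result, and Section 6 specializes it to a model problem.

## 2. THE PIPELINED PRODUCT AND PIPELINED GAUSS ALGORITHMS

Let a $3\times3$ matrix $N_j$ be attached to each integer $j$, which we call a *site*. Rows and columns are numbered $0,1,2$. For a set $J$ of consecutive sites, $P(J)$ denotes the product of the $N_j$ in decreasing order of $j$. Sites are always listed in this order.

Fix $k=2^\kappa$ with $\kappa\ge1$. A *run of level $i$* consists of $ak^i$ consecutive sites, $0\le a\le k$, divided into *blocks* $I_1,\dots,I_a$ of $k^i$ sites each. The level is part of the description of a run. We write $J_{<l}$, $J_{\le l}$, $J_{>l}$ for the runs of the same level formed by the blocks with the indicated indices. A block of level $i\ge1$ can be regarded as a run of level $i-1$.

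The first algorithm forms approximations $X_r(J)$ to $P(J)$ for $r=0,\dots,R$ and all runs $J$. For the empty run, $X_r$ is the identity.

**Pipelined Product**

$$X_0(J)=\prod_{j\in J}\operatorname{diag}N_j ,$$

$$X_{r+1}(J)=X_r(J)+\sum_{l=1}^{a}\big[X_r(J_{<l})\,Y_{r+1}(I_l)-X_r(J_{\le l})\big]X_r(J_{>l}).\tag{2.1}$$

Here $Y_r(I)=N_j$ if $I=\{j\}$ is a block of level 0. Otherwise $Y_r(I)=X_r(I)$, with $I$ regarded as a run of the next lower level.

Now let $A$ be in Class R, with $m\ge2$. Gaussian elimination computes

$$d_j=1-t_je_{j-1},\qquad e_j=s_j/d_j,\qquad f_j=(v_j-t_jf_{j-1})/d_j,\qquad e_0=f_0=0,\tag{2.2}$$

after which $u_j=f_j-e_ju_{j+1}$. By induction $|e_j|\le1$. Also $|f_j|\le\|v\|/\delta$, since $f_j$ is the last component of the solution of the leading system of size $j$.

The second algorithm approximates all the $d_j$ and $f_j$ at once. Its parameters are

$$B=\lceil b+\log(m/\delta)\rceil+4,\qquad \kappa=\big\lceil\sqrt{\log m/\log B}\,\big\rceil,\qquad \eta=\delta/4,\qquad H=2^{10B}.$$

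Let $L$ be the least integer with $k^L>m+2B$, and put $n=k^L$. Let $h$ be the least power of two with $h\ge20B(L+1)$, and put $R=\log(4h)$. Then

$$n\le2^{2B},\qquad 1/\eta\le2^B,\qquad L\le2B,\qquad R=O(\log B).\tag{2.3}$$

For a matrix $X$, let $|X|$ be the sum of the absolute values of its entries. This norm is submultiplicative.

**Pipelined Gauss**

*Step 1.* Let $\varphi(x)=\prod_{i=0}^B(x+2^{-i})^{2B}$. For $1\le j\le m$ compute

$$\tau_j=t_j\,\frac{\varphi(t_j)-\varphi(-t_j)}{\varphi(t_j)+\varphi(-t_j)}+\eta,\qquad \theta_j=t_j/\tau_j,\qquad \sigma_j=s_j\theta_{j+1},$$

where $\theta_{m+1}=0$. For $j\le0$ put $t_j=v_j=\tau_j=\sigma_j=0$. With $\gamma_j=(1-\sigma_j+\tau_j)/2$, form

$$N_j=\frac1{2\gamma_j}\begin{pmatrix}-2t_j&v_j&v_j\\0&1+\sigma_j-\tau_j&1+\sigma_j+\tau_j\\0&1-\sigma_j-\tau_j&1-\sigma_j+\tau_j\end{pmatrix}.$$

Let $N_j^+$ be $N_j$ with row 0 replaced by $(1,1/\eta,1/\eta)$.

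*Step 2.* Apply the Pipelined Product to the $N_j$ and to the $N_j^+$, for all runs of level less than $L$ contained in $(-n,m]$. Call the results $X_R(J)$ and $X_R^+(J)$. Form

$$S(J)=|X_R^+(J)|,\qquad \omega(J)=\frac1{1+(S(J)/2H)^h},\qquad V(J)=\omega(J)X_R(J).$$

The entries of $X_R^+(J)$ will be seen to be nonnegative, so $S(J)$ is just their sum.

*Step 3.* Let $Q_0(j)$ be the identity, and for $i=0,\dots,L-1$ let

$$Q_{i+1}(j)=\sum_{a=0}^{k-1}V(J_{i,a,j})\,Q_i(j-ak^i).\tag{2.4}$$

Here $J_{i,a,j}$ is the run of level $i$ with $a$ blocks which begins at $j$. Only the values needed for $Q_L(1),\dots,Q_L(m)$ are formed.

*Step 4.* Define $g,p,q$ by

$$Q_L(j)\,(0,1,1)^T=(g,\ q+p,\ q-p)^T.\tag{2.5}$$

Put $\tilde f_j=g/q$ and $\tilde z_j=p/q$. Finally put $\tilde d_j=1-\tau_j\tilde z_{j-1}$, where $\tilde z_0=0$.

## 3. ANALYSIS OF THE PIPELINED PRODUCT

A *path* on a set of $\ell$ consecutive sites is a sequence of $\ell+1$ *states* from $\{0,1,2\}$. It takes one step at each site. A step from $x$ to $y$ at site $j$ has weight $N_j(x,y)$, and is a *change* if $x\ne y$. The weight of a path is the product of the weights of its steps.

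For a set $F$ of paths, let $W(F)$ be the matrix whose $(x,y)$ entry is the total weight of the paths in $F$ leading from $x$ to $y$. The set of all paths on $J$ gives $P(J)$.

**THEOREM 3.1.** *For each run $J$ and each $r$ there is a set $F_r(J)$ of paths, not depending on the matrices $N_j$, such that*

$$X_r(J)=W(F_r(J)).$$

*It contains every path on $J$ with fewer than $2^r$ changes.*

PROOF. Let $F_0(J)$ consist of the constant paths. For a block $I$ of level 0, let $F_r'(I)$ consist of all paths. For a block of higher level, let $F_r'(I)=F_r(I)$, with $I$ regarded as a run of the next lower level.

If $\pi\notin F_r(J)$, its *exit index* is the least $l$ such that the restriction of $\pi$ to $J_{\le l}$ is not in $F_r(J_{\le l})$. Define $F_{r+1}(J)$ to consist of $F_r(J)$ and of those $\pi\notin F_r(J)$ whose exit index $l$ satisfies

$$\pi|I_l\in F'_{r+1}(I_l),\qquad \pi|J_{>l}\in F_r(J_{>l}).$$

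This is a recursion on $r$ and, for fixed $r$, on the level. Both $F_r$ and $F'_r$ increase with $r$.

We claim that $\pi\in F_r(J)$ implies, for every index $c$,

(i) $\pi|J_{\le c}\in F_r(J_{\le c})$,

(ii) $\pi|I_c\in F'_r(I_c)$.

Both are clear for $r=0$. Assume them for $r$, and let $\pi\in F_{r+1}(J)$. If $\pi\in F_r(J)$ there is nothing to prove, so let $l$ be its exit index.

For $c<l$ the restriction to $J_{\le c}$ is in $F_r$. For $c\ge l$ this restriction again has exit index $l$, unless it is already in $F_r$, and its part beyond $I_l$ is in $F_r$ by (i) applied to $J_{>l}$. This gives (i) for $r+1$. Assertion (ii) holds for $c=l$ by definition. For $c\ne l$ it follows from (ii) applied to $J_{<l}$ or $J_{>l}$.

We now prove the formula for $X_r$, by induction on $r$ and then on the level. It is clear for $r=0$. The product $X_r(J_{<l})Y_{r+1}(I_l)$ counts the paths on $J_{\le l}$ whose two parts lie in $F_r(J_{<l})$ and $F'_{r+1}(I_l)$. By (i) and (ii), these include all of $F_r(J_{\le l})$. The bracket in (2.1) therefore counts the remaining ones, once each. By (i), the $l$th term of the sum counts exactly the members of $F_{r+1}(J)\setminus F_r(J)$ with exit index $l$. Hence $X_{r+1}(J)=W(F_{r+1}(J))$.

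The last assertion follows by the same induction. Let $\pi\notin F_r(J)$ have fewer than $2^{r+1}$ changes and exit index $l$. It has at least $2^r$ changes on $J_{\le l}$, hence fewer than $2^r$ on $J_{>l}$. It has fewer than $2^{r+1}$ changes on $I_l$. So $\pi\in F_{r+1}(J)$. ∎

**THEOREM 3.2.** *Let the $N_j$ be available at time 0. For runs of level $i$, the matrices $X_r(J)$ are available at time*

$$(r+i+1)(\kappa+8).$$

*Each costs $O(k)$ operations beyond those already performed.*

PROOF. At each level, $X_0$ is a product of at most $k$ diagonal matrices from the level below, and takes $\kappa$ further steps.

One use of (2.1) takes 3 steps for each of two matrix products, 1 for the subtraction, and $\kappa+1$ for the sum. Its operands belong to the index pairs $(r,i)$ and $(r+1,i-1)$, or are inputs. Induction on $r+i$ completes the proof. ∎

COMMENT. Each correction doubles the number of changes accounted for. Yet it delays the result by only $\kappa+8$ steps, rather than by another pass through all the levels.

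## 4. ANALYSIS OF THE PIPELINED GAUSS ALGORITHM

Throughout this section $A$ is in Class R. The weights $\omega(J)$ do not involve $v$. By Theorem 3.1 and the form of $N_j$, the outputs $\tilde d_j$ do not depend on $v$ and the $\tilde f_j$ are linear in $v$. We may therefore assume $\|v\|\le1$.

Theorem 4.1 bounds the entries of $N_j$. Theorems 4.2 to 4.4 control truncation and the error of the Pipelined Product. They are combined in Theorem 4.5.

**THEOREM 4.1.** *For $1\le j\le m$ we have $|t_j|<\tau_j\le|t_j|+\eta$. For all $j\le m$:*

- *$\gamma_j\ge\tau_j\ge|t_j|$;*
- *$N_j(2,2)=1$, and $\eta\le N_j(x,y)\le1/\eta$ for $x,y\in\{1,2\}$;*
- *each entry of $N_j$ is at most the corresponding entry of $N_j^+$ in absolute value.*

PROOF. The expression for $\tau_j$ is even in $t_j$. For $0\le x\le1$ put $\rho=\varphi(-x)/\varphi(x)\in[0,1]$. Then

$$0\le x-x\,\frac{1-\rho}{1+\rho}\le\min(x,2\rho).$$

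If $x\ge2^{-B}$, one of the ratios $|2^{-i}-x|/(2^{-i}+x)$ is at most $1/3$, so $\rho\le9^{-B}$. Thus the minimum never exceeds $2^{-B}<\eta$. This proves the first assertion.

It follows that $|\theta_j|\le1$ and $|\sigma_j|+\tau_j\le1-2\eta$. Hence the four numbers $(1\pm\sigma_j\pm\tau_j)/2$ lie in $[\eta,1]$, and $\gamma_j-\tau_j=(1-\sigma_j-\tau_j)/2>0$. The remaining assertions follow. ∎

Put $z_j=\theta_{j+1}e_j$, and $z_j=f_j=0$ for $j\le0$. Then $|z_j|\le1$, and (2.2) becomes

$$d_j=1-\tau_jz_{j-1},\qquad d_jz_j=\sigma_j,\qquad d_jf_j=v_j-t_jf_{j-1}.\tag{4.1}$$

Call a path *inner* if it uses only the states 1 and 2. Let $Z(J)$ be the total weight of the inner paths on $J$. The path which stays at 2 shows that $Z(J)\ge1$.

Fix $j\in\{1,\dots,m\}$, and let $C_c=\{j,j-1,\dots,j-c+1\}$. Define $g_c,p_c,q_c$ as in (2.5), with $P(C_c)$ in place of $Q_L(j)$. Then $q_c=Z(C_c)/2$.

**THEOREM 4.2.** *For $0\le c<j$,*

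$$|q_cz_j-p_c|\le1,\qquad |q_cf_j-g_c|\le m/\delta .$$

*For $c\ge j$ both quantities vanish.*

PROOF. Multiplication of $(g,q+p,q-p)^T$ by $N_i$ replaces $g,p,q$ by

$$g'=(v_iq-t_ig)/\gamma_i,\qquad p'=\sigma_iq/\gamma_i,\qquad q'=(q-\tau_ip)/\gamma_i .$$

Put $\xi=qz_{i-1}-p$ and $\zeta=qf_{i-1}-g$. From (4.1),

$$q'z_i-p'=\frac{\tau_i}{\gamma_i}\,z_i\,\xi,\qquad q'f_i-g'=\frac{\tau_i}{\gamma_i}\,f_i\,\xi-\frac{t_i}{\gamma_i}\,\zeta .$$

We start from $(g,p,q)=(0,0,1)$, that is, from $\xi=z_{j-c}$ and $\zeta=f_{j-c}$. Both are zero if $c\ge j$. Otherwise, by Theorem 4.1, $|\xi|$ never exceeds 1. Also $|\zeta|$ starts at no more than $1/\delta$ and grows by at most $1/\delta$ in each of the $c\le m-1$ steps. ∎

Thus truncation is harmless once $Z$ is large. We show next that the Pipelined Product is accurate as long as the computed quantity $S$ is not too large. Put $K=2^{5B}$.

**THEOREM 4.3.** *For each run $J$ of level less than $L$,*

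$$|X_R(J)|\le S(J)\le KZ(J),\qquad |P(J)|\le KZ(J).\tag{4.2}$$

*If $S(J)\le4H$, then*

$$Z(J)\le8H,\qquad |P(J)-X_R(J)|\le2^{-h}H^3.\tag{4.3}$$

PROOF. We weigh paths with the nonnegative matrices $N_j^+$. These weights dominate the original ones and agree with them on inner paths. By Theorem 3.1, $S(J)$ is the total weight of $F_R(J)$, and $|X_R(J)|\le S(J)$.

A path of nonzero weight which is not inner is either constantly 0, with weight 1, or begins with some 0's and then stays in $\{1,2\}$. Map a path of the latter kind to an inner path by replacing its 0's by 2's. This map has three properties:

- it is at most $n$ to one;
- it removes at most one change;
- the weight of a path is at most $\eta^{-2}$ times that of its image.

The total weight of all paths is therefore at most $(2+n\eta^{-2})Z(J)\le KZ(J)$, by (2.3). This proves (4.2).

A *stretch* of an inner path is a maximal set of consecutive positions at which the state is 1. Let $Z_i$ be the total weight of the inner paths with exactly $i$ stretches. Steps from 2 to 2 have weight 1, and every other step touches exactly one stretch. So the weight of an inner path is a product of factors, one for each stretch and depending only on that stretch.

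Choosing $h$ of the $i$ stretches splits a path into two inner paths, with $h$ and $i-h$ stretches. The pair determines the path and the choice, and the product of their weights is the weight of the path. Hence

$$\binom ih Z_i\le Z_hZ_{i-h}.$$

For $i\ge2h$ the binomial coefficient is at least $2^h$, so

$$U:=\sum_{i\ge2h}Z_i\le2^{-h}Z_h\,Z(J).\tag{4.4}$$

An inner path with fewer than $2h$ stretches has at most $4h-2$ changes. Since $2^R=4h$, it lies in $F_R(J)$. Therefore $Z_h\le S(J)$ and $Z(J)-U\le S(J)$.

Suppose $S(J)\le4H$. Then (4.4) gives $U\le Z(J)/2$. Hence $Z(J)\le8H$, and then $U\le32\cdot2^{-h}H^2$.

A path outside $F_R(J)$ has at least $4h$ changes. If its weight is nonzero, then it or its image under the map above is an inner path with at least $2h$ stretches. Consequently

$$|P(J)-X_R(J)|\le(1+n\eta^{-2})U\le KU\le2^{-h}H^3. \qquad ∎$$

The two requirements can be met at the same truncation point.

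**THEOREM 4.4.** *There is a $c^*<n$ such that $Z(C_{c^*})\ge2^{2B}$, and $S(J)\le H$ for every run $J\subseteq C_{c^*}$ of level less than $L$.*

PROOF. At a site $i\le0$ the four inner entries of $N_i$ equal 1, so appending such a site doubles $Z$. Hence $Z(C_{j+2B})\ge2^{2B}$. Let $c^*$ be the least $c$ with $Z(C_c)\ge2^{2B}$. Then $1\le c^*\le m+2B<n$.

Appending any site multiplies $Z$ by at most $2/\eta$. Thus $Z(C_c)\le2^{2B+1}/\eta$ for all $c\le c^*$.

A run $J\subseteq C_{c^*}$ is a final segment of some $C_c$ with $c\le c^*$. Extend each inner path on $J$ to $C_c$ by placing 2's before it. This is injective and multiplies the weight by at least $\eta$. So $Z(J)\le2^{2B+1}/\eta^2\le2^{4B+1}$, and (4.2) gives $S(J)\le H$. ∎

We come to the main result of this section. Put

$$\Delta=\sqrt{\log m\,\log B}+\log B .$$

**THEOREM 4.5.** *On Class R the Pipelined Gauss algorithm is well defined, and for all $j$*

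$$|\tilde d_j-d_j|\le2^{-b},\qquad |\tilde f_j-f_j|\le2^{-b}\|v\| .$$

*It takes time $\log m+O(\Delta)$ and performs at most $m\,2^{O(\Delta)}$ operations.*

PROOF. The denominators in Steps 1 and 2 are positive. The denominator in Step 4 is bounded below in the course of the proof.

Define $V^*(J)=\omega(J)P(J)$ if $S(J)\le4H$, and $V^*(J)=0$ otherwise. In the second case

$$|V(J)|\le S(J)\,\big(2H/S(J)\big)^h\le4H\,2^{-h}.$$

Together with Theorem 4.3, this shows that in both cases

$$|V(J)-V^*(J)|\le2^{-h}H^3,\qquad |V(J)|\le H^2,\qquad |V^*(J)|\le H^2.$$

For $0\le c<n$, the digits of $c$ in base $k$ divide $C_c$ into consecutive runs $J^c_{L-1},\dots,J^c_0$ of levels $L-1,\dots,0$. Expanding (2.4) gives

$$Q_L(j)=\sum_{c=0}^{n-1}V(J^c_{L-1})\cdots V(J^c_0).$$

Let $Q^*$ be the same sum with $V^*$ in place of $V$. Replacing one factor at a time, and using the choice of $h$,

$$|Q_L(j)-Q^*|\le nL\,2^{-h}H^{2L+1}\le2^{-h}H^{2L+2}\le1.\tag{4.5}$$

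Now $Q^*=\sum_c\chi_cP(C_c)$ with $0\le\chi_c\le1$. By Theorem 4.4,

$$\chi_{c^*}\ge(1+2^{-h})^{-L}\ge1/2 .$$

Define $g^*,p^*,q^*$ from $Q^*$ as in (2.5). Every $q_c$ is positive, so $q^*\ge2^{2B}/4$. In Theorem 4.2 at most $m$ values of $c$ contribute, so

$$|q^*z_j-p^*|\le m,\qquad |q^*f_j-g^*|\le m^2/\delta .$$

By (4.5), the computed $g,p,q$ differ from $g^*,p^*,q^*$ by at most 1 each. Hence $q\ge2^{2B}/8$, and both $|qz_j-p|$ and $|qf_j-g|$ are at most $3m^2/\delta$. The errors in $\tilde z_j$ and $\tilde f_j$ are therefore at most

$$24\,m^2\delta^{-1}2^{-2B}\le2^{-b}.$$

Since $\tau_j\le1$, the bound for $\tilde d_j$ follows from (4.1).

We now count the time. Step 1 takes $O(\log B)$ steps, and so does the passage from $X_R,X_R^+$ to $V$, by repeated squaring. By Theorem 3.2, the $V(J)$ of level $i$ are available at time $T_0+i(\kappa+8)$, where

$$T_0=(R+1)(\kappa+8)+O(\log B).$$

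One use of (2.4) takes at most $\kappa+3$ steps. By induction $Q_i$ is available at time $T_0+i(\kappa+8)$. The total time is thus

$$\kappa L+8L+(R+1)(\kappa+8)+O(\log B).$$

Here $\kappa L\le\log(m+2B)+\kappa=\log m+O(\Delta)$. By the choice of $\kappa$, both $L$ and $R\kappa$ are $O(\Delta)$. This gives the stated time.

There are $O((m+n)Lk)$ runs, each costing $O(Rk)$ operations. Step 1 costs $O(mB)$, and Steps 3 and 4 cost no more than Step 2 in order of magnitude. Since $n\le k(m+2B)$, and $k$ and $B$ are at most $2^{O(\Delta)}$, the operation count follows. ∎

## 5. UPPER AND LOWER BOUNDS FOR THE LINEAR SYSTEM

Back substitution after Pipelined Gauss would double the time. We avoid it by eliminating from both ends, and we use a few steps of cyclic reduction to make the operation count linear.

**THEOREM 5.1.** *Systems of size $m\ge2$ in Class R can be solved to $b$ bits in time $\log m+O(\Delta)$ with $O(m)$ operations.*

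PROOF. Let $e'_j,d'_j,f'_j$ be the quantities (2.2) for elimination from the last equation upward. Substituting $u_{j-1}=f_{j-1}-e_{j-1}u_j$ and $u_{j+1}=f'_{j+1}-e'_{j+1}u_j$ into equation $j$ gives

$$u_j=\frac{v_j-t_jf_{j-1}-s_jf'_{j+1}}{d_j+d'_j-1}.\tag{5.1}$$

The denominator is at least $\delta$.

Run Pipelined Gauss in both directions at the same time, with $2^{-b}$ replaced by $\varepsilon_1=2^{-b}\delta^2/6$. The error in (5.1) is then at most

$$\frac{\varepsilon_1\|v\|+2\varepsilon_1|u_j|}{\delta/2}\le2^{-b}\|v\| .$$

The change of accuracy alters $B$ and $\Delta$ by bounded factors. We obtain a solver with time $\log m+O(\Delta)$ and $m2^{O(\Delta)}$ operations.

A step of cyclic reduction eliminates the odd-numbered unknowns. For even $j$ it produces

$$(1-t_js_{j-1}-s_jt_{j+1})u_j-t_jt_{j-1}u_{j-2}-s_js_{j+1}u_{j+2}=v_j-t_jv_{j-1}-s_jv_{j+1},$$

where quantities with indices out of range are zero. Let $y=|t_js_{j-1}|+|s_jt_{j+1}|$. The diagonal coefficient is at least $1-y$. The absolute values of the other two coefficients sum to at most $(1-\delta)^2-y$. After normalization, the reduced matrix is therefore in Class R with the same $\delta$.

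Its solution is a subvector of $u$. So after any number of steps the right-hand side has norm at most $2\|u\|\le2\|v\|/\delta$. Recovering an eliminated unknown from its own equation does not increase the maximum error. Each step, and its reversal, takes constant time and a number of operations proportional to the current size.

Perform $\lceil C\Delta\rceil$ steps, stopping earlier if only one unknown remains. Apply the solver above to the reduced system, to $b+\log(2/\delta)$ bits. It uses at most $m2^{-C\Delta}2^{O(\Delta)}$ operations, where the implied constant does not depend on $C$. For a suitable absolute constant $C$ this is $O(m)$. The reduction and its reversal add $O(\Delta)$ time and $O(m)$ operations. ∎

To remove the dependence on $m$ we use the standard decay of boundary effects. We include a proof.

**THEOREM 5.2.** *Let $A$ be in Class T or Class R. Then $\delta\ge1/(2\nu^2)$.*

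*Let $\hat u$ solve the principal subsystem on an interval of indices. If this interval contains every index of $\{1,\dots,m\}$ within distance $\ell$ of $j$, then*

$$|u_j-\hat u_j|\le2\alpha^\ell\|u\| .$$

PROOF. In Class R we have $\delta=1/\nu$. In Class T,

$$\delta=ta_+(1-1/a_+)(1-a_-),\qquad ta_+=\tfrac12\big(1+\sqrt{1-4st}\,\big)>\tfrac12 .$$

This gives the first assertion.

Let the interval be $[i_1,i_2]$. Extend $\hat u$ by zero, put $u_0=u_{m+1}=0$, and let $w=u-\hat u$. Then $w$ satisfies the homogeneous equations on $[i_1,i_2]$ and equals $u$ at $i_1-1$ and $i_2+1$.

In Class R we have $|w_i|\le\alpha\max(|w_{i-1}|,|w_{i+1}|)$. So $|w_i|\le\|u\|$ on the interval, and each further unit of distance from the nonzero boundary values gains a factor $\alpha$.

In Class T put

$$\Phi_i=|u_{i_1-1}|\,a_+^{\,i_1-1-i}+|u_{i_2+1}|\,a_-^{\,i_2+1-i}.$$

Then $\Phi_i=t\Phi_{i-1}+s\Phi_{i+1}$, whereas $|w_i|\le t|w_{i-1}|+s|w_{i+1}|$. The difference $|w_i|-\Phi_i$ is nonpositive at $i_1-1$ and $i_2+1$. Since $s+t<1$, it cannot have a positive maximum between them. Hence $|w_j|\le\Phi_j\le2\alpha^\ell\|u\|$. ∎

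**THEOREM 5.3.** *Fix Class T or Class R, and let $b\ge2$. Put $\mu=\min(m,\nu)$ and $\beta=b+\log\nu+2$.*

*(a) Systems of size $m$ in the class can be solved to $b$ bits with $O(m)$ operations in time*

$$\log\mu+O\big(\sqrt{\log\mu\,\log\beta}+\log\beta\big).$$

*The same time bound holds on $m$ processors.*

*(b) Every straight-line program which solves these systems to $b$ bits takes time at least $\log\mu-1$. This is so even if arbitrary operations on two arguments are allowed.*

PROOF. (a) The case $m=1$ is trivial. By Theorem 5.2, $\log(1/\delta)\le2\log\nu+1$. If $m\le\nu$, then $B=O(\beta)$ and Theorem 5.1 applies.

If $m>\nu$, put

$$\ell=\lceil\nu(b+2+\log(1/\delta))\rceil=O(\nu\beta).$$

Divide the indices into segments of length $\ell$, the last possibly shorter. For each segment, solve to $b+1$ bits the principal subsystem on that segment and its neighbors, and keep the components in the segment itself.

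Since $\alpha^\ell\le2^{-\ell/\nu}$, Theorem 5.2 bounds the truncation error by $2^{-b-1}\|v\|$. Each subsystem has size at most $3\ell$, and the sizes sum to at most $3m$. Since $\log(3\ell)=\log\nu+O(\log\beta)$, Theorem 5.1 gives the stated time and operation count. The statement about $m$ processors follows from the scheduling bound quoted in Section 1.

(b) We exhibit a matrix in the class with

$$(A^{-1})_{1i}\ge\alpha^{i-1}/2\qquad\text{for }1\le i\le(m+1)/2.\tag{5.2}$$

In Class R take $t_j=0$ and $s_j=-\alpha$ for $j<m$. Then $(A^{-1})_{1i}=\alpha^{i-1}$.

In Class T, reversing the order of the unknowns interchanges $a_-$ and $1/a_+$, so we may assume $\alpha=a_-$. Take the off-diagonal entries to be $-s$ and $-t$. With $\rho=a_-/a_+$, the leading minor of order $i$ is $(ta_+)^i(1-\rho^{i+1})/(1-\rho)$. Since $s=ta_+a_-$, Cramer's rule gives

$$(A^{-1})_{1i}=\frac{a_-^{\,i-1}}{ta_+}\cdot\frac{1-\rho^{m-i+1}}{1-\rho^{m+1}}.$$

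We have $ta_+<1$, and the last fraction is at least $1/2$ for $i\le(m+1)/2$. This proves (5.2).

If $\alpha<1/2$, then $\nu<2$ and there is nothing to prove. Otherwise $\log(1/\alpha)\le2/\nu$. So at least $\mu/2$ indices $i\le(m+1)/2$ satisfy $\alpha^{i-1}>1/2$, and for them $(A^{-1})_{1i}>2^{-b}$.

The output $\tilde u_1$ must depend on $v_i$ for each such $i$. If it did not, the $i$th unit vector and its negative would give the same output, and one of the two errors would exceed $2^{-b}$. A quantity computed in time $T$ depends on at most $2^T$ inputs. Hence $2^T\ge\mu/2$. ∎

Strict dominance may be replaced by a bound on the inverse, if we allow the time to depend on $m$.

**THEOREM 5.4.** *Let $M\ge1$. Real systems of size $m\ge2$ with $|s_j|+|t_j|\le1$ and $\|A^{-1}\|\le M$ can be solved to $b$ bits with $O(m)$ operations in time*

$$\log m+O\big(\sqrt{\log m\,\log B'}+\log B'\big),\qquad B'=b+\log(mM).$$

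PROOF. Multiply the off-diagonal entries by $1-\delta$, where $\delta=2^{-b-2}M^{-2}$. The new matrix is in Class R and differs from $A$ by at most $\delta$ in norm. Its inverse therefore differs from $A^{-1}$ by at most $2M^2\delta=2^{-b-1}$. Apply Theorem 5.1 to $b+1$ bits. ∎

## 6. COMPARISON ON A MODEL PROBLEM

Take Class T with $t=s$ near $1/2$, and put $\epsilon^2=1-4s^2$. This class contains Traub's model problem, but its coefficients may vary in size and sign from row to row. Here

$$\alpha=\sqrt{\frac{1-\epsilon}{1+\epsilon}},\qquad \nu\sim1/\epsilon .$$

Table 6.1 lists the times for $\epsilon\to0$, $m\ge\nu$ and $\log b=o(\log(1/\epsilon))$. This range includes any accuracy which is a fixed power of $\epsilon$.

**Table 6.1. Parallel Time**

| Method | Time |
|---|---|
| Parallel Gauss (Traub's estimate, constant coefficients) | $\frac{10}{3}\,b/\epsilon$ |
| Truncated recursive doubling or cyclic reduction | $(c+o(1))\log(1/\epsilon)$, $c\ge2$ |
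| Theorem 5.3(a) | $(1+o(1))\log(1/\epsilon)$ |
| Lower bound, Theorem 5.3(b) | $\log(1/\epsilon)-O(1)$ |

In this range, solving the system takes asymptotically the same time as adding $1/\epsilon$ numbers.

The limiting class $|s_j|,|t_j|\le1/2$ is covered by Theorem 5.4. Comparison with the second difference matrix gives $\|A^{-1}\|\le(m+1)^2/4$, so the time is $(1+o(1))\log m$ whenever $\log b=o(\log m)$.

These are results on arithmetic complexity. The lower order terms are large, the intermediate numbers have a wide range, and rounding errors have not been analyzed. We make no claim of practical speed. Whether coefficient 1 can be attained for the exact solution, or for complex or block tridiagonal systems, is not settled here.
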